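# A Square-Root Law for Uniform Mixed-Precision Completion of Peak-Limited Arrays with Large Aperture

Claude

*Autonomous unpublished manuscript*

***Abstract*—** This paper asks how many coarsely quantized antennas one sparse array needs in order to complete *every* noise-free, peak-limited Hankel matrix of rank $r$ over an aperture of $M$ positions. For fixed accuracy and bit depth and $\log M\ge r^{3/2}$, the answer is $\sqrt r\log M$, up to powers of $\log r$. We prove that $\widetilde O(\sqrt r\log M+r^2)$ randomly placed antennas with dithered quantizers embed the whole class quasi-isometrically. This holds for any mixture and arrangement of precisions, without target separation. Conversely, every scheme must transmit order $\sqrt r\log M$ bits in this regime. A second upper bound is $o(r\log M)$ as soon as $r\to\infty$ and $\log M$ exceeds a fixed power of $\log r$. Nuclear norm minimization cannot attain the square-root law: for $r\ge64$ and $M\ge 2r^8$, it needs order $r\log M/\log r$ random antennas even without quantization. The upper bounds are information-theoretic, and no efficient decoder is claimed.

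## I. Introduction

Collaborating automotive radars can synthesize a long sparse array, provided that their beamvectors reach a fusion center. Coarse quantization lightens this link, and the missing antennas can be filled in because the Hankel matrix of a scene with few targets has low rank. A dithered one-bit analog-to-digital converter (ADC) requires a known bound on its input. The relevant signals are therefore both low-rank and *peak-limited*.

Eamaz, Yeganegi, Hu, Soltanalian and Sun [1] study this architecture with a mixture of one-bit and multi-bit ADCs, following the one-bit analysis in [2]. Their guarantee is uniform: after the samples and dithers are drawn, any two bounded rank-$r$ matrices with the same quantized data are close in mean absolute error. It does not use the Hankel structure, and it asks for at least order $rM$ samples. They also observe that the arrangement of the ADCs matters little, and leave an explanation open. The Cramér–Rao analysis of [3], in comparison, favors placing the precise ADCs at the edges.

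Hankel structure is known to reduce the count to nearly linear in $r$ under additional hypotheses [4], [5], and sums of unseparated exponentials behave like sparse vectors [6], [7]. For sparse or compressible spectra, uniform sampling bounds are within logarithmic factors of $r\log(M/r)$ [8], [9]. That order is necessary for stable recovery of all sparse vectors [10]. This lower bound, however, does not impose a peak limit.

In this paper, we show that the peak limit changes the coefficient of $\log M$ from $r$ to $\sqrt r$, for the same kind of uniform guarantee as in [1]. We also show that the exponent $1/2$ is optimal, and that the nuclear norm program of [1] cannot reach it. To our knowledge, no earlier uniform guarantee for this class has a coefficient of $\log M$ that is sublinear in $r$.

The closest precedent is Sanyal's theorem that the spectrum of a Boolean function with $s$ Fourier terms spans $O(\sqrt s\log s)$ dimensions [11], [12]. Our lower bound adapts the address function that makes this theorem nearly tight. For bounded functions, related dimension bounds follow from Méla's Riesz-product method [13]. These control a remainder only in mean square. That is insufficient here, since a scene chosen after the array could concentrate its remainder on the antennas.

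Our main tool, Lemma 3, gives exponential control. It shows that a bounded sum of $h$ characters with coefficients at most $A/h$ is approximately determined by $\widetilde O(qA)$ of them, outside a set of measure $2e^{-q}$. The sampling argument of Croot, Łaba and Sisask [14], which does not use boundedness, needs order $qA^2$. The proof uses a coupling of Edwards–Sokal type [15], related to the spectral sampling of Bloom [16] and Lee [17]. It then contracts sets that are likely to be spanned, as in [18], and iterates the Park–Pham theorem [19] in the spirit of [20].

*Notation:* We write $[n]=\{1,\dots,n\}$, $\mathbb T=\mathbb R/\mathbb Z$ and $e(t)=\exp(2\pi\sqrt{-1}\,t)$. The entrywise $\ell_1$, nuclear and operator norms are $\|\cdot\|_1$, $\|\cdot\|_\star$ and $\|\cdot\|_{\rm op}$. On $\mathbb Z_N$, $\hat f(\xi)=N^{-1}\sum_tf(t)e(-\xi t/N)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. At fixed accuracy, $\widetilde O$ hides powers of the logarithm of the rank or number of terms, and never hides a dependence on $M$. The dithered quantizer with resolution $\Delta$ is
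$$\mathcal Q_\Delta(a)=\Delta\left(\left\lfloor\frac{a+\tau}{\Delta}\right\rfloor+\frac12\right),\qquad \tau\sim\mathcal U_{[-\Delta/2,\Delta/2]}.$$
It is nondecreasing in $a$, and $\mathbb E\,\mathcal Q_\Delta(a)=a$.

## II. Peak-Limited Radar Sensing with Mixed-Precision ADCs

We first describe the array and its quantizers, and then state the completion guarantee.

### A. Sparse Array and Mixed Quantization Precision

Let $M=2n-1$, where $n\ge2$ and $n\ge r\ge1$. A response $\mathbf x\in\mathbb C^M$ has the $n\times n$ Hankel matrix $\mathbf X=\mathcal H(\mathbf x)=[x_{i+j-1}]$. Normalizing the dynamic range to one, we consider
$$\mathcal K_r=\{\mathbf x:\ \operatorname{rank}\mathcal H(\mathbf x)\le r,\ \ |\operatorname{Re}x_k|\le1,\ |\operatorname{Im}x_k|\le1\ \text{ for all }k\in[M]\}.$$
These are the Hankel members of the class in [1]. Off-grid, colliding and damped modes are all allowed.

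A uniformly sampled entry of $\mathbf X$ belongs to antenna $k$ with probability
$$\mu(k)=\min(k,2n-k)/n^2\le1/n.$$
We draw $k_1,\dots,k_m$ independently from $\mu$. Sample $i$ is assigned a resolution $\Delta_i\in(0,2]$, where $\Delta_i=2$ gives a one-bit ADC. The assignment may be any fixed function of $(k_1,\dots,k_m)$. For instance, it may give the finest resolution to the outermost antennas. Real and imaginary parts are then quantized with independent dithers.

### B. Mixed-Quantized Hankel Matrix Completion

**Definition 1.** Two responses are *consistent* if they produce the same quantized data for the given positions and dithers.

Define the distances
$$d(\mathbf x,\mathbf y)=\frac{\|\operatorname{Re}(\mathbf X-\mathbf Y)\|_1+\|\operatorname{Im}(\mathbf X-\mathbf Y)\|_1}{n^2},$$
$$D(\mathbf x,\mathbf y)=\frac1m\sum_{i=1}^m\ \sum_{\mathrm P\in\{\operatorname{Re},\operatorname{Im}\}}\left|\mathcal Q_{\Delta_i}(\mathrm Px_{k_i})-\mathcal Q_{\Delta_i}(\mathrm Py_{k_i})\right|.$$

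**Lemma 1.** *Let $0<\varepsilon\le1/2$ and*
$$m\ge\left(\frac{C\log 2r}{\varepsilon}\right)^{C}\min\left\{\sqrt r\log M+r^2,\ \ r^{2/3}\log M+r(\log M)^{2/3}\right\}.\tag{1}$$
*For each rule assigning the resolutions, with probability at least $1-Ce^{-c\varepsilon^4m}$,*
$$\sup_{\mathbf x,\mathbf y\in\mathcal K_r}|D(\mathbf x,\mathbf y)-d(\mathbf x,\mathbf y)|\le\varepsilon .$$

**Theorem 1.** *Under the assumptions of Lemma 1 and with the same probability, every consistent pair $\mathbf x,\mathbf y\in\mathcal K_r$ satisfies*
$$\|\mathbf X-\mathbf Y\|_1\le\varepsilon n^2.$$

Both statements are proved in Appendix A. Thus one array serves all scenes, and any consistent member of $\mathcal K_r$ is an accurate reconstruction.

## III. Analytical Investigation

We now examine two explicit constructions. The first limits every acquisition scheme, and the second limits nuclear norm minimization.

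Split the aperture into $\lfloor\sqrt r\rfloor$ interleaved subarrays, and place an arbitrary unit-amplitude tone on each. The response is peak-limited and has at most $r$ targets, but it carries $\lfloor\sqrt r\rfloor$ freely chosen frequencies.

**Theorem 2.** *Consider $m_1$ one-bit antennas and $m_2$ antennas with $B$ bits per real component, with any positions, arrangement and thresholds. If some decoder achieves $\|\mathbf X-\widehat{\mathbf X}\|_1\le n^2/16$ for all $\mathbf x\in\mathcal K_r$, then*
$$m_1+Bm_2\ \ge\ \frac{\lfloor\sqrt r\rfloor}{4}\log_2\frac{n}{8\sqrt r}.$$

The proof is in Appendix B. For fixed $\varepsilon\le1/16$, fixed $B$, and large $M$ with $\log M\ge r^{3/2}$, Theorems 1 and 2 match up to a power of $\log 2r$.

The second scene is a periodic chirp.

**Theorem 3.** *Let $r\ge64$, $n\ge r^8$, $q=2\lfloor r/2\rfloor$ and $x_k=e(k^2/(2q))$, so that $\mathbf x\in\mathcal K_r$. Draw $m\le c\,r\log M/\log r$ antennas from $\mu$. With probability at least $1-n^{-1/2}$, the following holds.*

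*Let $\widehat{\mathbf X}$ minimize the nuclear norm over any set containing all $\mathcal H(\mathbf y)$ with $\max_k|y_k|\le1$ and $y_{k_i}=x_{k_i}$ for $i\in[m]$. Then $\|\mathbf X-\widehat{\mathbf X}\|_1\ge n^2/2$.*

The proof is in Appendix C. Theorem 3 covers the program in [1] whenever its tolerance makes the true matrix feasible. It still applies if the data are unquantized, or if Hankel, peak and consistency constraints are added.

## IV. Discussion

For large apertures, uniform completion of peak-limited scenes at fixed accuracy and bit depth takes $\sqrt r\log M$ antennas, up to powers of $\log r$. The upper bound holds for each ADC arrangement on a random array, and the lower bound holds for every design. In this regime, the choice and arrangement of ADCs can therefore save at most a factor $B$ times a power of $\log r$. This gives one precise form of the indifference reported in [1], and it is compatible with the constant-factor gains in [3].

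The gains are asymptotic and do not improve the numbers for the small array simulated in [1]. We have not optimized the dependence on $\varepsilon$, and the sharp order for $\log M<r^{3/2}$ is not determined here. It also remains open whether the square-root law can be attained by an efficient decoder, or with positions restricted to a transmit–receive sum co-array.

## Appendix A: Proofs of Lemma 1 and Theorem 1

Let $\mathcal F(N,s)$ be the set of functions $\mathbb Z_N\to[-1,1]$ with at most $s$ nonzero Fourier coefficients. By Parseval, $\sum_\xi|\hat f(\xi)|\le\sqrt s$ on this set. For a class $\mathcal A$ of real functions and points $k_1,\dots,k_m$, put
$$\mathcal R(\mathcal A)=\mathbb E_\sigma\sup_{f\in\mathcal A}\frac1m\sum_i\sigma_if(k_i),$$
where the $\sigma_i$ are independent random signs. We use three standard facts [21, Ch. 26]:

- An expected one-sided uniform deviation from the mean is at most $2\,\mathbb E\mathcal R$.
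- Coordinatewise $\lambda$-Lipschitz maps multiply $\mathcal R$ by at most $\lambda$.
- A finite class bounded by one has $\mathcal R(\mathcal A)\le C\sqrt{\log|\mathcal A|/m}$.

Parts A–D treat $\mathcal F(N,s)$. Parts E and F pass to Hankel matrices and quantizers.

### A. Concentration of bounded trigonometric sums

A $p$-random subset contains each element independently with probability $p$.

**Lemma 2** (Park–Pham [19]). *There is an absolute $K\ge2$ with the following property. Let $\mathcal E$ be an increasing family on a ground set of size at most $h$, where $h\ge2$. If a $p$-random subset lies in $\mathcal E$ with probability at most $1/2$, then there is a family $\mathcal C$ such that every member of $\mathcal E$ contains a member of $\mathcal C$, and*
$$\sum_{A\in\mathcal C}\left(\frac{p}{K\log h}\right)^{|A|}\le\frac12.$$

Let $G$ be a closed subgroup of $\mathbb T^h$, with its Haar probability measure. We consider functions
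$$F(z)=\rho\sum_{j=1}^hc_j(z),\qquad c_j(z)=\operatorname{Re}\big(a_je(z_j)\big),\qquad|a_j|\le1.\tag{2}$$
Let $v_j$ be the $j$th coordinate functional on the tangent space of $G$. For $W\subset[h]$, write $\langle W\rangle=\operatorname{span}\{v_j:j\in W\}$, and let $G_W$ be the identity component of $\{z\in G:z_j=0\text{ for }j\in W\}$. The character $e(z_j)$ is trivial on $G_W$ exactly when $v_j\in\langle W\rangle$. Hence
$$F_W(z):=\int_{G_W}F(z+y)\,dy=\rho\sum_{j:\,v_j\in\langle W\rangle}c_j(z).\tag{3}$$
In particular, $\sup_G|F_W|\le\sup_G|F|$ and $F_{[h]}=F$.

**Lemma 3.** *Let $h\ge2$, $0<\rho\le1$, $0<\varepsilon\le1/2$, $q\ge1$ and $L=\lceil\log_2(4h/\varepsilon)\rceil$. For each $G$ there is a set $W\subset[h]$ with*
$$|W|\le C\varepsilon^{-2}L^4q\rho h$$
*such that every $F$ of the form (2) with $\sup_G|F|\le2$ satisfies*
$$\Pr_{z\in G}\left(|F(z)-F_W(z)|>2\varepsilon\right)\le2e^{-q}.$$

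*Proof.* Set
$$\theta=\frac q\varepsilon,\qquad u_0=\frac{\varepsilon}{12L^2},\qquad p'=\frac{2\theta\rho}{u_0},\qquad p=2Kp'\log h.$$
If $p\ge1$, take $W=[h]$. Assume from now on that $p<1$.

*Step 1: choice of $W$.* Start with $W=\emptyset$, and take all spans in the quotient by the current $\langle W\rangle$. Let $S_p$ be a $p$-random subset of $[h]$. As long as some $T$ with $|T|\le L+1$ satisfies
$$\Pr\big(\langle S_p\rangle\cap\langle T\rangle\ne0\big)>1/2,$$
add $T$ to $W$. Each addition lowers $\mathbb E\dim\langle S_p\rangle$ by $\mathbb E\dim(\langle S_p\rangle\cap\langle T\rangle)>1/2$, and this expectation starts at no more than $ph$. The process therefore stops with $|W|\le2ph(L+1)$, which is within the claimed bound. All spans below are taken modulo the final $\langle W\rangle$.

*Step 2: spanning depends on few elements.* Fix $j\in[h]$ and let $S'$ be $p'$-random. We claim that, with probability at least $1-2^{-L}$, some $T\subset S'$ satisfies
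$$|T|\le L,\qquad\langle S'\setminus T\rangle\cap\langle T\cup\{j\}\rangle=0.\tag{4}$$

For $|T|\le L$, consider the increasing family
$$\mathcal E_T=\{U\subset[h]\setminus T:\ \langle U\rangle\cap\langle T\cup\{j\}\rangle\ne0\}.$$
By Step 1 and Lemma 2, it has a cover $\mathcal C_T$ by subsets of $[h]\setminus T$ with $\sum_{A\in\mathcal C_T}(2p')^{|A|}\le1/2$. These subsets are necessarily nonempty.

Start from $T=\emptyset$. While $|T|\le L$ and $S'\setminus T\in\mathcal E_T$, add to $T$ a member of $\mathcal C_T$ contained in $S'$. If this does not end with (4), then $S'$ contains a chain of disjoint sets
$$A_1\in\mathcal C_\emptyset,\qquad A_2\in\mathcal C_{A_1},\qquad A_3\in\mathcal C_{A_1\cup A_2},\ \dots$$
of total size greater than $L$. The sum of $(2p')^{\text{total size}}$ over chains with $i$ members is at most $2^{-i}$. A union bound gives failure probability at most $2^{-L}\sum_{i\ge1}2^{-i}=2^{-L}$, as claimed.

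When (4) holds, every $U\subset S'$ satisfies
$$v_j\in\langle U\rangle\iff v_j\in\langle U\cap T\rangle.\tag{5}$$
Indeed, if $v_j=a+b$ with $a\in\langle U\cap T\rangle$ and $b\in\langle U\setminus T\rangle$, then $b$ lies in the intersection in (4), so $b=0$.

*Step 3: a small sample barely changes $F_W$.* Fix $z\in G$. Let $S$ contain each $i$ independently with an arbitrary probability $p_i\le2\theta\rho=u_0p'$. We claim that
$$|\mathbb E_SF_{W\cup S}(z)-F_W(z)|\le\varepsilon.\tag{6}$$

For $u\in[0,1]$, form $U_u$ by retaining each $i\in S'$ independently with probability $up_i/(u_0p')$. Then $U_0=\emptyset$, and $U_{u_0}$ has the law of $S$. The function
$$\phi(u)=\mathbb EF_{W\cup U_u}(z)=\rho\sum_jc_j(z)\Pr(v_j\in\langle U_u\rangle)$$
is bounded by $2$. Given an $S'$ satisfying (4) for $j$, the conditional probability of $v_j\in\langle U_u\rangle$ is a polynomial in $u$ of degree at most $L$, by (5). Thus $\phi$ is within $\rho h2^{-L}\le\varepsilon/4$ of a polynomial $P$ of degree at most $L$, throughout $[0,1]$.

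Since $|P|\le3$ there, Markov's polynomial inequality gives $|P'|\le6L^2$. Therefore $|\phi(u_0)-\phi(0)|\le6L^2u_0+\varepsilon/2=\varepsilon$, which is (6).

*Step 4: exponential moment.* Given $z$, choose $p_i=1-e^{-\lambda_i(z)}$, where $\lambda_i(z)=\theta\rho(1+c_i(z))\in[0,2\theta\rho]$. Then
$$\Pr(S\mid z)=e^{-\theta F(z)}\omega_S(z),\qquad\omega_S(z)=e^{-\theta\rho h}\prod_{i\in S}\big(e^{\lambda_i(z)}-1\big).$$
The function $\omega_S$ is nonnegative and invariant under $G_{W\cup S}$. Jensen's inequality on the cosets of that group gives
$$\int_G\sum_S\Pr(S\mid z)\,e^{\theta(F-F_{W\cup S})(z)}dz=\sum_S\int_G\omega_Se^{-\theta F_{W\cup S}}\le\sum_S\int_G\omega_Se^{-\theta F}=1.$$
Apply Jensen's inequality to the average over $S$ on the left, and then use (6). This yields $\int_Ge^{\theta(F-F_W-\varepsilon)}\le1$, so $\Pr(F-F_W>2\varepsilon)\le e^{-q}$. The set $W$ does not depend on $F$, so the same bound holds for $-F$. ∎

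### B. Approximating finite subgroups

The next lemma is a quantitative form of Kronecker's theorem. Distances are Euclidean.

**Lemma 4.** *For $0<\delta<1$ there is a family of at most $(2h/\delta)^{Ch^2}$ closed subgroups of $\mathbb T^h$, each with at most $(h/\delta)^h$ components, such that every finite subgroup $G_0$ is contained and $\delta$-dense in one of them.*

*Proof.* Let $\Gamma\subset\mathbb Z^h$ be the annihilator of $G_0$. Its dual lattice $\Gamma^*$ is the lift of $G_0$ to $\mathbb R^h$. Take a Korkine–Zolotarev basis $b_1,\dots,b_h$ of $\Gamma$. Its $i$th Gram–Schmidt length $\ell_i$ is the shortest nonzero length in the projection of $\Gamma$ orthogonal to $b_1,\dots,b_{i-1}$, and its Gram–Schmidt coefficients are at most $1/2$ in modulus.

Let $R=h/\delta$, and let $k\ge0$ be maximal with $\ell_1,\dots,\ell_k\le R$. Define
$$G=\{z\in\mathbb T^h:\ b_i\cdot z=0\text{ in }\mathbb T\text{ for }i\le k\}\supset G_0.$$
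The integer vectors $b_1,\dots,b_k$ have length at most $\sqrt hR$, which bounds the number of possible $G$. Let $E$ be their real span. The number of components of $G$ is the index of their integer span in $E\cap\mathbb Z^h$. It is at most $\ell_1\cdots\ell_k\le R^h$.

Let $z\in\mathbb R^h$ lift a point of $G$. Using the dual basis, choose $z'\in\Gamma^*$ with $z-z'\in E^\perp$. If $k=h$ we are done. Otherwise, $\Gamma^*\cap E^\perp$ is dual to the projection of $\Gamma$ on $E^\perp$, whose shortest vector is longer than $R$. By Banaszczyk's theorem [22], in dimension at most $h$, the covering radius of a lattice times the shortest length in its dual is at most $h/2$. Hence $z-z'$ is within $\delta$ of $\Gamma^*$. ∎

### C. Uniform sampling for large apertures

**Lemma 5.** *Let $t_1,\dots,t_m$ be independent and uniform on $\mathbb Z_N$, and let $0<\varepsilon\le1/2$. If $m\ge(C\varepsilon^{-1}\log2s)^C(\sqrt s\log N+s^2)$, then*
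$$\mathbb E\sup_{f\in\mathcal F(N,s)}\Big|\frac1m\sum_if(t_i)-\mathbb Ef\Big|\le\varepsilon.$$

*Proof.* It suffices to obtain the bound $C\varepsilon\log2s$ and then rescale $\varepsilon$. Put $h=2s$, $\rho=s^{-1/2}$ and $\delta=\varepsilon/(4\pi h)$, and let $L$ be as in Lemma 3.

*Models.* Split each nonzero $\hat f(\xi)$ into $\lceil\sqrt s|\hat f(\xi)|\rceil$ equal parts. This produces at most $h$ terms, each of modulus at most $\rho$. Pad with zeros, and round the normalized coefficients to a fixed $(\varepsilon/h)$-net of the unit disc. We obtain an $F$ of the form (2) and a point $g\in\mathbb T^h$ such that
$$Ng=0,\qquad |f(t)-F(tg)|\le\varepsilon\quad\text{for all }t.$$
Choose $G$ by Lemma 4 for the group $G_0$ generated by $g$. Every $F_W$ changes by at most $2\pi h\delta=\varepsilon/2$ over distance $\delta$. In particular, $\sup_G|F|\le2$. There are at most $e^{Ch^2L}$ possible models $(G,F)$.

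*Levels.* Let $q_l=2^{l+1}\log(4e/\varepsilon)$ for $0\le l\le l_*=\lceil\log_2h\rceil$. For each $G$, fix the set $W_l$ given by Lemma 3 with $q=q_l$. At the last level take $W_{l_*}=[h]$, which obeys the same size bound. Put $f_l(t)=F_{W_l}(tg)$, so that $|f_l|\le2$ and $|f-f_{l_*}|\le\varepsilon$.

Given the model, $f_l$ is determined by the image of $g$ in $G/G_{W_l}$. This group has dimension at most $|W_l|$ and as many components as $G$. Each component contains at most $N^{|W_l|}$ points annihilated by $N$. Consequently, there are at most $e^{q_lH}$ possible functions $f_l$, where
$$H=C\varepsilon^{-2}L^4\sqrt s\log N+Ch^2L.$$

*Increments.* By Lemma 3, $|F_{W_{l+1}}-F_{W_l}|>4\varepsilon$ on a subset of $G$ of measure at most $4e^{-q_l}$. Every coset of $G_0$ in $G$ has a representative within $\delta$ of zero. Comparing $G_0$ with each coset and averaging gives
$$\Pr_t\big(|f_{l+1}(t)-f_l(t)|>5\varepsilon\big)\le4e^{-q_l}.\tag{7}$$
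For a fixed pair $(f_l,f_{l+1})$, the probability that at least $\varepsilon m$ samples fall in this exceptional set is at most
$$\left(\frac{4e}{\varepsilon}e^{-q_l}\right)^{\varepsilon m}\le e^{-\varepsilon mq_l/2}.$$
There are at most $e^{3q_lH}$ pairs. The factor $q_l$ appears in both exponents, so one sample size serves all levels. For $m\ge8H/\varepsilon$, the total failure probability is at most $\sum_le^{-q_l}\le\varepsilon$. Outside this event, every $|f_{l+1}-f_l|$ has sample mean at most $9\varepsilon$. Its true mean obeys the same bound by (7).

Finally, suppose $m\ge Cq_0H/\varepsilon^2$. By Hoeffding's inequality and a union bound, all functions $f_0$ have deviation at most $\varepsilon$, except with probability $\varepsilon$. Summing over the levels bounds the deviation of every $f$ by $(3+18l_*)\varepsilon$. On the failure events the deviation is at most $2$, which completes the proof. ∎

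### D. Uniform sampling for moderate apertures

We use a block form of Riesz products. Let $\chi_1,\dots,\chi_{\nu b}$ be characters of $\mathbb Z_M$ or $\mathbb T$, divided into $\nu$ blocks of size $b$. For unimodular numbers $\zeta_i$, put $g_j=b^{-1/2}\sum_{i\in\text{block }j}\zeta_i\chi_i$ and
$$R_t=\prod_{j=1}^\nu\left(1+\frac t{1+t^2}(g_j+\bar g_j)+\frac{t^2}{1+t^2}(|g_j|^2-1)\right).\tag{8}$$
Each factor is a combination of $1$, $\chi_i$, $\bar\chi_i$ and $\chi_i\bar\chi_{i'}$ with $i\ne i'$. The product thus expands into at most $(b+1)^{2\nu}$ terms. Call the family *free* if these terms are distinct characters. In that case each nonzero Fourier coefficient of $R_t$ comes from a single term. For real $t$, $R_t=\prod_j|1+tg_j|^2/(1+t^2)$ is then a probability density.

**Lemma 6.** *For odd $M\ge3$ and any $m$ points,*
$$\mathcal R(\mathcal F(M,s))^2\le\frac{C\log^4(2s)}m\left(s^{2/3}\log M+s(\log M)^{2/3}\right).$$

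*Proof.* Put $L=\lceil\log_22s\rceil$, $\nu=\lceil\min(s,\log M)^{2/3}\rceil$ and $\eta^2=1/(s\sqrt\nu)$. For $f\in\mathcal F(M,s)$, let $\Xi=\{\xi:|\hat f(\xi)|\ge\eta\}$. Choose a maximal $\Lambda\subset\Xi$ admitting no nontrivial integer relation $\sum n_\lambda\lambda=0$ with $|n_\lambda|\le2$ and $\sum|n_\lambda|\le4\nu$.

Suppose $b=\lfloor|\Lambda|/\nu\rfloor\ge1$. Any $\nu b$ elements of $\Lambda$ form a free family. Take $\zeta_\lambda$ to be the phase of $\hat f(\lambda)$, and set $\phi(t)=\mathbb E[fR_t]$. Then $|\phi(t)|\le1$ for real $t$, and $\phi'(0)\ge2\nu\sqrt b\,\eta$.

For complex $|t|\le1/2$, all coefficients of $R_t$ have modulus at most one, so $|\phi(t)|\le\sqrt s$. By Cauchy's estimates, the Taylor polynomial of $\phi$ of degree $L$ is bounded by $2$ on $[-1/4,1/4]$. Markov's inequality gives $\phi'(0)\le8L^2$. In all cases, therefore,
$$|\Lambda|\le\nu+16L^4/(\nu\eta^2).$$

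By maximality, for each $\xi\in\Xi$, either $\xi$ or $2\xi$ is a sum of at most $4\nu$ elements of $\pm\Lambda$. Since $M$ is odd, this leaves at most $2(2s+1)^{4\nu}$ possibilities for $\xi$. Partition $\mathcal F(M,s)$ according to $\Lambda$, $\Xi$ and the coefficients on $\Xi$ rounded to accuracy $\eta$. The logarithm of the number of cells is at most
$$H'=C\left(\nu+L^4s/\sqrt\nu\right)\log M+Cs\nu L.$$
Within a cell, the Fourier coefficients of two functions differ by at most $4s\eta$ in $\ell_1$. Choose one representative per cell, and apply the finite-class bound to the representatives and to the $M$ characters. This gives
$$\mathcal R(\mathcal F(M,s))\le C\sqrt{H'/m}+Cs\eta\sqrt{\log M/m}.$$
Substituting $\eta$ and $\nu$ proves the lemma. ∎

### E. From Hankel rank to Fourier sparsity

We identify $[M]$ with $\mathbb Z_M$. The filter in the next proof is due to Ostrovskii [7]. A related sparse approximation appears in [6].

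**Lemma 7.** *Let $0<\delta\le1/2$. There are $s\le Cr\delta^{-2}\log^2(2r/\delta)$ and $w:[M]\to[0,1]$ with $\mathbb E_\mu(1-w)\le2\delta$ such that, for every $\mathbf x\in\mathcal K_r$, some $f\in2\mathcal F(M,s)$ satisfies $\|f-w\operatorname{Re}\mathbf x\|_\infty\le\delta$.*

*Proof.* Let $J=\lceil C\log(2r/\delta)\rceil\ge2$ and $\ell=\lfloor\delta n/(2J)\rfloor$. If $\ell=0$, then $M<4J/\delta$, and we take $s=M$ and $w=1$. Otherwise, put $\beta=M/\ell\le8J/\delta$.

Every length-$\ell$ segment of $\mathbf x$ is a column of the first $\ell$ rows or of the last $\ell$ rows of $\mathbf X$. The orthogonal projector $\Pi$ onto the span of these segments thus has rank at most $2r$. Define a cyclic convolution by
$$(T\mathbf y)_k=\frac1\ell\sum_{u,v\in[\ell]}\Pi_{uv}\,y_{k-u+v}.$$
Since $\Pi$ fixes each segment, $T\mathbf x=\mathbf x$ on $[\ell,M-\ell]$. By induction, $T^J\mathbf x=\mathbf x$ on $[J\ell,M-J\ell]$.

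The Fourier multiplier $\lambda(\xi)$ of $T$ is a Rayleigh quotient of $\Pi$. It satisfies $0\le\lambda\le1$ and $\sum_\xi\lambda(\xi)=\beta\operatorname{tr}\Pi\le2r\beta$. Let $g$ be the part of $T^J\mathbf x$ on the at most $4r\beta$ frequencies with $\lambda\ge1/2$. As $|\hat x|\le\sqrt2$,
$$\|g\|_\infty\le3r\beta,\qquad\|T^J\mathbf x-g\|_\infty\le6r\beta2^{-J}.$$

Let $w$ be the indicator of $[J\ell,M-2J\ell]$, convolved $J$ times with the uniform distribution on $\{0,\dots,\ell-1\}$. It is supported in $[J\ell,M-J\ell]$ and equals one on $[2J\ell,M-2J\ell]$. Hence $wT^J\mathbf x=w\mathbf x$ and $\mathbb E_\mu(1-w)\le4J\ell/n\le2\delta$.

We have $|\hat w(\xi)|\le(\beta/(2|\xi|))^J$ for $0<|\xi|\le M/2$. The part $w_0$ of $w$ on $|\xi|\le\beta$ therefore satisfies $\|w-w_0\|_\infty\le4\beta2^{-J}$. The function $f=\operatorname{Re}(w_0g)$ has at most $24r\beta^2$ frequencies, and
$$\|f-w\operatorname{Re}\mathbf x\|_\infty\le18r\beta^22^{-J}\le\delta.$$
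In particular, $|f|\le2$. ∎

### F. Passing to the quantized data

Write $\mathcal R_0=\mathcal R(\operatorname{Re}\mathcal K_r)$. Lemma 7 gives
$$\mathbb E_\mu\mathcal R_0\le3\delta+2\,\mathbb E_\mu\mathcal R(\mathcal F(M,s)).$$

Since $\mu\le2/M$, a uniform point of $[M]$ can be generated as a mixture that draws from $\mu$ with probability $1/2$. Among $4m$ uniform points, at least $m$ come from $\mu$ with probability at least $1/2$. Deleting points cannot increase an unnormalized Rademacher average, by Jensen's inequality. Thus $\mathbb E_\mu\mathcal R(\mathcal F(M,s))$ is at most eight times the corresponding average for $4m$ uniform points.

That average is bounded by Lemma 5. Indeed, $(k,\sigma)\mapsto\sigma f(k)$ has mean zero and at most $s$ frequencies on $\mathbb Z_M\times\mathbb Z_2\cong\mathbb Z_{2M}$. Take $\delta$ to be a small multiple of $\varepsilon^2$, and use Lemma 5 or Lemma 6 according to the smaller term in (1). For any prescribed absolute $c_0>0$, a large enough $C$ in (1) gives
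$$\mathbb E\mathcal R_0\le c_0\varepsilon^2.$$
Changing one position changes $\mathcal R_0$ by at most $2/m$. By McDiarmid's inequality, $\mathcal R_0\le2c_0\varepsilon^2$ except with probability $e^{-c\varepsilon^4m}$.

Condition on such positions, which also fixes the resolutions. Put $\kappa=\varepsilon/8$ and
$$\mathcal Q_i^\pm(a)=\frac1\kappa\int_0^\kappa\mathcal Q_{\Delta_i}(a\pm u)\,du.$$
These functions are $(3/\kappa)$-Lipschitz. They satisfy $\mathcal Q_i^-\le\mathcal Q_{\Delta_i}\le\mathcal Q_i^+$ and $\mathbb E\mathcal Q_i^\pm(a)=a\pm\kappa/2$.

Let $a_i$ and $b_i$ be the larger and the smaller of $\operatorname{Re}x_{k_i}$ and $\operatorname{Re}y_{k_i}$. Then
$$\mathcal Q_i^-(a_i)-\mathcal Q_i^+(b_i)\le|\mathcal Q_{\Delta_i}(a_i)-\mathcal Q_{\Delta_i}(b_i)|\le\mathcal Q_i^+(a_i)-\mathcal Q_i^-(b_i).\tag{9}$$
The outer expressions have means $a_i-b_i-\kappa$ and $a_i-b_i+\kappa$.

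As $\mathbf x,\mathbf y$ range over $\mathcal K_r$, the vectors $(a_i)$ and $(b_i)$ each have Rademacher average at most $2\mathcal R_0$. This follows from contraction and $\max(a,b)=(a+b+|a-b|)/2$, and likewise for the minimum. The sample average of either outer expression in (9) therefore has expected one-sided uniform deviation at most $24\mathcal R_0/\kappa$ over the dithers.

Over the positions, $m^{-1}\sum_i(a_i-b_i)$ has mean $n^{-2}\|\operatorname{Re}(\mathbf X-\mathbf Y)\|_1$. Its expected one-sided uniform deviations are at most $4\,\mathbb E\mathcal R_0$.

All these suprema have bounded differences $C/m$. For small $c_0$, McDiarmid's inequality makes each of them at most $\varepsilon/8$, except with probability $Ce^{-c\varepsilon^2m}$. The real parts thus contribute at most $\kappa+\varepsilon/4<\varepsilon/2$ to $|D-d|$. The same holds for the imaginary parts, since $\operatorname{Im}\mathcal K_r=\operatorname{Re}\mathcal K_r$. This proves Lemma 1.

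A consistent pair has $D=0$, so $n^{-2}\|\mathbf X-\mathbf Y\|_1\le d(\mathbf x,\mathbf y)\le\varepsilon$. This proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

Let $q=\lfloor\sqrt r\rfloor$ and $N=\lfloor n/q\rfloor\ge n/(2q)$. For $\boldsymbol\xi\in\mathbb Z_N^q$, define
$$x_{qu+j}=e(\xi_ju/N),\qquad0\le j<q.$$
The indicator of a residue class modulo $q$ is a sum of $q$ sinusoids. Thus $\mathbf x$ is a sum of at most $q^2\le r$ sinusoids, and $\mathbf x\in\mathcal K_r$.

If $\xi_j\ne\xi'_j$, then $|x_k-x'_k|^2$ has mean $2$ over $N$ consecutive members of the $j$th residue class. Since $|x_k-x_k'|\le2$, the mean of $|x_k-x'_k|$ is at least $1$. Also, $\mu(k)\ge1/(2n)$ on at least $n\ge qN$ consecutive positions. Hence
$$\frac{\|\mathbf X-\mathbf X'\|_1}{n^2}\ge\frac{|\{j:\xi_j\ne\xi_j'\}|}{4q}.$$

A Hamming ball of radius $q/2$ in $\mathbb Z_N^q$ has at most $2^qN^{q/2}$ points. Greedy selection gives at least $(N/4)^{q/2}$ scenes with pairwise $\ell_1$ distances greater than $n^2/8$. A decoder with error at most $n^2/16$ must receive different data from each of them. Therefore $2^{2(m_1+Bm_2)}\ge(N/4)^{q/2}$, which proves the claim. ∎

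## Appendix C: Proof of Theorem 3

Since $q$ is even, the chirp has period $q$. Its periodic autocorrelation vanishes at nonzero lags, so its $q$ Fourier coefficients all have modulus $q^{-1/2}$. We can write $\mathbf X=\mathbf V\mathbf D\mathbf V^\top$, where $\mathbf V$ is the $n\times q$ Vandermonde matrix of the $q$th roots of unity and $\mathbf D$ is diagonal with entries of modulus $q^{-1/2}$. As $\|\mathbf V\|_{\rm op}^2\le q\lceil n/q\rceil\le2n$,
$$\|\mathbf X\|_{\rm op}\le2n/\sqrt q.$$

Put $b=\lfloor q/64\rfloor$ and $\nu=\lfloor\log n/(8\log r)\rfloor$. Both are positive, and $m\le\nu b$ when $c$ is small. Draw additional antennas so that there are exactly $\nu b$.

Use the characters $\chi_i(\omega)=e(k_i\omega)$ of $\mathbb T$ and the phases $\zeta_i=x_{k_i}$ in (8). The expansion has at most $(b+1)^{2\nu}\le n^{1/4}$ terms. Two terms have the same frequency only if the $k_i$ satisfy a fixed nontrivial linear relation, which has probability at most $\max_k\mu(k)\le1/n$. The family is therefore free with probability at least $1-n^{-1/2}$.

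On this event, define
$$y_k=2\sqrt b\int_{\mathbb T}R_1(\omega)e(-k\omega)\,d\omega,\qquad k\in[M].$$
The coefficient of $R_1$ at $k_i$ is $x_{k_i}/(2\sqrt b)$, and every nonconstant coefficient has modulus at most $1/(2\sqrt b)$. Thus $y_{k_i}=x_{k_i}$ and $|y_k|\le1$, so $\mathcal H(\mathbf y)$ is feasible.

Because $R_1$ is a probability density, $\mathcal H(\mathbf y)$ is $2\sqrt b$ times an average of rank-one matrices of nuclear norm $n$. Every minimizer consequently satisfies $\|\widehat{\mathbf X}\|_\star\le2\sqrt b\,n$. The entries of $\mathbf X$ are unimodular, so
$$\|\mathbf X-\widehat{\mathbf X}\|_1\ge\operatorname{Re}\langle\mathbf X,\mathbf X-\widehat{\mathbf X}\rangle\ge n^2-\|\mathbf X\|_{\rm op}\|\widehat{\mathbf X}\|_\star\ge n^2\left(1-4\sqrt{b/q}\right)\ge\frac{n^2}2.$$
This completes the proof. ∎

## References

[1] A. Eamaz, F. Yeganegi, Y. Hu, M. Soltanalian, and S. Sun, "Collaborative automotive radar sensing via mixed-precision distributed array completion," arXiv:2403.08168, 2024.

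[2] A. Eamaz, F. Yeganegi, Y. Hu, S. Sun, and M. Soltanalian, "Automotive radar sensing with sparse linear arrays using one-bit Hankel matrix completion," arXiv:2312.05423, 2023.

[3] X. Zhang, Y. Cheng, X. Shang, and J. Liu, "CRB analysis for mixed-ADC based DOA estimation," arXiv:2403.09301, 2024.

[4] Y. Chen and Y. Chi, "Robust spectral compressed sensing via structured matrix completion," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[5] X. Wu, J.-F. Cai, Z. Xu, and Z. Yang, "Lifted restricted isometry property and fast algorithm for spectral compressed sensing with near-rank-optimal sample complexity," arXiv:2610.18032, 2026.

[6] D. Cai, X. Chen, X. Shao, and Y. Wang, "Learning Fourier-sparse signals and multiband signals," arXiv:2609.02977, 2026.

[7] D. M. Ostrovskii, "Near-optimal and tractable estimation under shift-invariance," arXiv:2411.03383, version of June 2026.

[8] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," in *Proc. SODA*, 2016.

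[9] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568, 2026.

[10] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, vol. 26, 2010.

[11] S. Sanyal, "Fourier sparsity and dimension," *Theory Comput.*, vol. 15, 2019.

[12] S. Chakraborty, N. S. Mande, R. Mittal, T. Molli, M. Paraashar, and S. Sanyal, "Tight Chang's-lemma-type bounds for Boolean functions," arXiv:2012.02335, 2020.

[13] J.-F. Méla, "Mesures $\varepsilon$-idempotentes de norme bornée," *Studia Math.*, vol. 72, 1982.

[14] E. Croot, I. Łaba, and O. Sisask, "Arithmetic progressions in sumsets and $L^p$-almost-periodicity," *Combin. Probab. Comput.*, vol. 22, 2013.

[15] R. G. Edwards and A. D. Sokal, "Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm," *Phys. Rev. D*, vol. 38, 1988.

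[16] T. F. Bloom, "A quantitative improvement for Roth's theorem on arithmetic progressions," *J. London Math. Soc.*, vol. 93, 2016.

[17] J. R. Lee, "Covering the large spectrum and generalized Riesz products," arXiv:1508.07109, 2015.

[18] M. Feldman, O. Svensson, and R. Zenklusen, "Online contention resolution schemes," in *Proc. SODA*, 2016.

[19] J. Park and H. T. Pham, "A proof of the Kahn–Kalai conjecture," *J. Amer. Math. Soc.*, vol. 37, 2024.

[20] A. Kupavskii and D. Zakharov, "Spread approximations for forbidden intersections problems," *Adv. Math.*, vol. 445, 2024.

[21] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*. Cambridge University Press, 2014.

[22] W. Banaszczyk, "New bounds in some transference theorems in the geometry of numbers," *Math. Ann.*, vol. 296, 1993.
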